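# Efficient Predictors Pay Exactly a Quadratic Price for Ill-Conditioned Hidden Markov Models, Assuming Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral guarantees for predicting a Hidden Markov Model (HMM) deteriorate quickly when the model is ill conditioned. The bound that Dai et al. use to interpret in-context learning carries the factor $\sigma_M(\mathbf B)^{-2}\sigma_M(\boldsymbol\Sigma_2)^{-4}$, where $\mathbf B$ is the emission matrix and $\boldsymbol\Sigma_2$ is the bigram matrix. We determine how far this factor can be improved for stationary HMMs, allowing polynomial factors in the model size, inverse accuracy and inverse failure probability. Assume that learning parity with noise is hard. Then, for $a,b\ge0$, a polynomial-time predictor can achieve the factor $\sigma_M(\mathbf B)^{-a}\sigma_M(\boldsymbol\Sigma_2)^{-b}$ **if and only if $a+2b\ge2$**. The lower bound holds for positive, full-rank HMMs with second eigenvalue at most $1/2$. The matching upper bound is unconditional. It achieves the factor $\min\{\sigma_M(\mathbf B)^{-2},\sigma_M(\boldsymbol\Sigma_2)^{-1}\}$ from one trajectory, with no mixing assumption.

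## 1 Introduction

Distinct hidden states can produce almost the same observations for many steps and still lead to very different outcomes later. A predictor must then track a distinction of which the data show only a faint trace. Small singular values measure how faint that trace is.

Dai et al. [1] find that pre-trained large language models (LLMs) predict many HMMs nearly optimally in-context. They compare this behavior with the spectral algorithm of Hsu, Kakade and Zhang [2]. For $M$ states and $L$ symbols, their informal Theorem 1 asks for a context length whose leading term is

$$
\frac{1}{1-\lambda_2(\mathbf A)}\cdot\frac{M^2L}{\epsilon^4\,\sigma_M(\mathbf B)^2\,\sigma_M(\boldsymbol\Sigma_2)^4}\cdot\log\frac1\delta . \tag{1}
$$

They observe that LLMs appear less sensitive to conditioning than the spectral algorithm, and suggest, by analogy with ridge regression, that the sensitivity can be overcome. With unlimited computation it disappears [3]. With polynomial computation some dependence must remain, because singular HMMs encode noisy parities [4].

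In this paper, we find the exact dependence for stationary HMMs. There are three contributions.

1. We prove a **lower bound for all polynomial-time predictors**, assuming the hardness of learning parity with noise (LPN). No factor $\sigma_M(\mathbf B)^{-a}\sigma_M(\boldsymbol\Sigma_2)^{-b}$ with $a+2b<2$ suffices, whatever the polynomial in $M,L,1/\epsilon,1/\delta$. Under sparse LPN, this holds at fixed accuracy and confidence (Section 2).

2. We give a **predictor that attains $a+2b=2$**, where (1) has $a+2b=10$. It removes both $\sigma_M(\boldsymbol\Sigma_2)$ and the mixing rate from the bound. The same predictor can instead remove $\sigma_M(\mathbf B)$ and the mixing rate, while lowering the fourth power of $\sigma_M(\boldsymbol\Sigma_2)$ to the first. The cost is a larger polynomial in $M,L,1/\epsilon,1/\delta$ (Section 3).

3. We show that **polynomial dependence on $1/\delta$ is unavoidable** when error is measured at the realized context, even with two states and unlimited computation (Section 3.3).

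## 2 Faint Hidden States and the Lower Bound

### 2.1 HMM Background

**Hidden Markov model:** The states $X_t\in[M]$ form a Markov chain with row-stochastic transition matrix $\mathbf A$. The observation $O_t\in\mathcal O=[L]$, where $L\ge2$, is drawn from row $X_t$ of $\mathbf B$. As in the analysis of [1], the chain starts from a stationary distribution $\boldsymbol\mu$. We write $\lambda_2(\mathbf A)$ for the second-largest eigenvalue modulus.

**Conditioning:** The bigram matrix $\boldsymbol\Sigma_2=\mathbf B^\top\mathbf A^\top\operatorname{diag}(\boldsymbol\mu)\mathbf B$ has entries $\mathbb P(O_{t+1}=i,O_t=j)$. The $M$-th largest singular value is $\sigma_M(\cdot)$, taken to be zero if $L<M$.

**Observability:** Let $\mathbf F_m$ be the $L^m\times M$ matrix with entries $\mathbb P(O_{1:m}=f\mid X_1=x)$, and put

$$
\gamma_m=\min_{v\ne0}\frac{\|\mathbf F_mv\|_1}{\|v\|_1}\in[0,1].
$$

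### 2.2 Problem Setup

**Prediction:** A predictor receives $M,L,\epsilon,\delta$ and $O_{1:t}$, and outputs a distribution $\hat P$ on $\mathcal O$. It may be randomized. It is *efficient* if its running time is polynomial in $t,M,L,1/\epsilon,1/\delta$. For $\epsilon,\delta\in(0,1)$, it is *$(\epsilon,\delta)$-accurate* if

$$
H^2\big(\mathbb P(O_{t+1}=\cdot\mid O_{1:t}),\hat P\big)\le\epsilon
$$

with probability at least $1-\delta$. Here $H^2(p,p')=\frac12\sum_o(\sqrt{p_o}-\sqrt{p'_o})^2$.

**Hardness assumptions:** In the problem $\mathrm{XOR}(k,q)$, tables $g_1,\dots,g_k:[q]\to\mathbb F_2$ are drawn uniformly, and $g(x)=\sum_i g_i(x_i)$. An example consists of a uniform $x\in[q]^k$ and the label $g(x)$, flipped with probability $0.1$. An algorithm *solves* the problem if, given independent examples and a fresh uniform $x^*$, it outputs $g(x^*)$ with probability at least $0.9$.

- **LPN.** No $\mathrm{poly}(k)$-time algorithm solves $\mathrm{XOR}(k,2)$ for all large $k$.
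- **Sparse LPN.** For every $C$ there is a $k$ such that no $\mathrm{poly}(q)$-time algorithm solves $\mathrm{XOR}(k,q)$ from $q^C$ examples for all large $q$.

These follow from the usual decisional assumptions [5, 6], since a solver distinguishes noisy parities from random labels. For LPN, add one shared random bit to all labels. For sparse LPN, split the variables into $k$ equal parts and keep the equations with one variable in each part.

### 2.3 Efficient Predictors Need Long Contexts

Call a stationary HMM *regular* if $L=M$, both $\mathbf A$ and $\mathbf B$ are invertible with positive entries, and $\lambda_2(\mathbf A)\le1/2$. Regular HMMs satisfy all the structural hypotheses of Theorem 1 in [1].

**Theorem 1.** *Fix $a,b\ge0$ with $a+2b<2$, and fix $c>0$. Assume LPN, and let $\epsilon=10^{-3}$ and $\delta=1/(100M)$. No efficient predictor is $(\epsilon,\delta)$-accurate on all regular HMMs at all context lengths*

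$$
t\ge (ML)^c\,\sigma_M(\mathbf B)^{-a}\,\sigma_M(\boldsymbol\Sigma_2)^{-b}. \tag{2}
$$

*Assuming sparse LPN instead, the same holds with $\epsilon=\delta=10^{-3}$.*

The proof is in Appendix B. As in [4], the hidden state carries a running parity. We add to each observation a hint of strength $\theta$ about this parity, and design the transitions to be well conditioned. Up to polynomial factors, $\sigma_M(\mathbf B)$ is then at least $\theta$, and $\sigma_M(\boldsymbol\Sigma_2)$ is at least $\theta^2$. In contexts much shorter than $\theta^{-2}$, the hints are statistically invisible, so an accurate predictor must solve the parity problem without them.

## 3 Impact of Conditioning on Context Length

### 3.1 The Lower Bound Is Attained

**Theorem 2.** *For every fixed $m\ge1$, there are a constant $c$ and an efficient predictor that is $(\epsilon,\delta)$-accurate on every stationary HMM with $\gamma_m>0$, whenever*

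$$
t\ge\Big(\frac{ML}{\epsilon\delta}\Big)^c\gamma_m^{-2}.
$$

*For $m=2$, it suffices that*

$$
t\ge\Big(\frac{ML}{\epsilon\delta}\Big)^{c+1}\min\Big\{\frac1{\sigma_M(\mathbf B)^2},\ \frac1{\sigma_M(\boldsymbol\Sigma_2)}\Big\}. \tag{3}
$$

*The predictor is not given $\gamma_m$ or either singular value.*

**Corollary 3.** *Assume LPN, and let $a,b\ge0$. There is an efficient predictor that is $(\epsilon,\delta)$-accurate on all stationary HMMs with $\sigma_M(\boldsymbol\Sigma_2)>0$, at all lengths*

$$
t\ge\mathrm{poly}(M,L,1/\epsilon,1/\delta)\,\sigma_M(\mathbf B)^{-a}\sigma_M(\boldsymbol\Sigma_2)^{-b},
$$

*if and only if $a+2b\ge2$.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, let $\kappa$ be the minimum in (3). Both singular values are at most one, so $\kappa\ge1$. Hence $\sigma_M(\mathbf B)^{-a}\sigma_M(\boldsymbol\Sigma_2)^{-b}\ge\kappa^{(a+2b)/2}\ge\kappa$. ∎

Theorem 2 is proved in Appendix C. Sampling error has size $t^{-1/2}$, so the predictor can afford to amplify it by $1/\gamma_m$ only once. The spectral analysis pays additional factors for inverting the bigram matrix.

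Our predictor estimates no transition operators. It uses two facts about the probability vectors of the next $m+1$ symbols. Vectors at consecutive times satisfy a *known* linear relation, and all of them lie in an *unknown* subspace. Given a window of observations, the predictor solves one least-squares problem for the entire sequence of vectors, using learned bases whose columns are close to that subspace.

If the solution is small, the prediction is accurate. If it is large on average, the solution itself supplies a statistic whose mean improves a basis. Each improvement doubles a determinant, so there are few improvements. Each basis vector is an empirical mean of a bounded statistic, or an initial small coordinate vector, so errors do not compound between rounds.

### 3.2 Comparison to Baselines

| Method | Conditioning factor | Main restriction |
|---|---|---|
| Spectral, joint-law bound [2] | $\sigma_M(\mathbf B)^{-2}\sigma_M(\boldsymbol\Sigma_2)^{-4}$ | Full rank, independent triples |
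| Spectral, as stated in [1] | $\sigma_M(\mathbf B)^{-2}\sigma_M(\boldsymbol\Sigma_2)^{-4}$ | Full rank, positivity, mixing |
| Short windows [7] | None | Context $L^{O(\log M/\epsilon)}$ for average KL error $\epsilon$ |
| Universal compression [3] | None | Time $t^{O(M^2+ML)}$ |
| **Theorem 2** | $\min\{\sigma_M(\mathbf B)^{-2},\sigma_M(\boldsymbol\Sigma_2)^{-1}\}$ | Stationarity, large polynomial prefactor |

### 3.3 The Cost of High Confidence

Bound (3) is polynomial in $1/\delta$, whereas (1) is logarithmic. The polynomial dependence is necessary.

**Proposition 4.** *For every $t\ge1$, there are two stationary HMMs with $M=2$, $L=3$, positive entries, $\lambda_2=1/2$, $\sigma_2(\mathbf B)\ge0.49$ and $\sigma_2(\boldsymbol\Sigma_2)\ge0.06$, such that every predictor has squared Hellinger error above $10^{-3}$ with probability at least $10^{-5}/t$ on one of them.*

The proof is in Appendix D. It follows that (1) cannot hold with a universal constant if the probability includes the realized context. This does not conflict with [2], whose prediction bound averages over contexts and depends on the smallest entry of the observation operators.

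## 4 Guidelines for Practitioners

**Guideline 1:** *A flat learning curve can hide learnable structure.* The HMMs of Theorem 1 have $\lambda_2\le1/2$, and by [3] they are statistically predictable from a context whose length does not depend on $\theta$. A plateau can therefore come from limited computation.

**Guideline 2:** *Vary conditioning when benchmarking in-context learning.* In Appendix B, the parameter $\theta$ changes the conditioning while leaving the model size and stationary distribution fixed. The reduction treats the predictor as a black box. If the hardness assumptions hold against circuits, it also covers polynomial-size pre-trained networks.

## 5 Related Works

**Spectral learning.** Hsu et al. [2] proved the bounds underlying (1). Hefny, Downey and Gordon [8] interpret spectral learning as instrumental-variable regression. In their language, our predictor chooses its instruments adaptively. We know of no earlier efficient method with $a+2b=2$.

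**Hardness and prediction.** The parity embedding is due to Mossel and Roch [4], following Kearns et al. [9]. Sharan et al. [7] and Han, Jiang and Wu [3] prove hardness of prediction from parity and constraint-satisfaction assumptions. Theorem 1 adds simultaneous control of both singular values and of $\lambda_2$. Our passage from windows to a full context uses the mutual-information argument of [3, 7].

**Learning with queries.** Kakade et al. [10] exploit the linear relation between consecutive vectors of future probabilities. Liu and Moitra [11] and Golowich, Liu and Shetty [12] control error growth through spanning sets and convex programs solved at inference time. These are the closest algorithmic precedents, and all require conditional or logit queries. Our determinant argument comes from the barycentric spanners of Awerbuch and Kleinberg [13]. The new step is identity (9), which lets ordinary samples certify or improve the bases.

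**Revealing POMDPs.** Jin et al. [14] obtain sample efficiency from emission conditioning alone, without a general polynomial-time guarantee. Chen et al. [15] prove that inverse-square dependence on the revealing parameter is statistically optimal for reinforcement learning. In passive prediction, the price is entirely computational.

## 6 Discussion & Takeaways

**The conditioning exponent is determined:** Under LPN, the optimal value of $a+2b$ for efficient prediction of stationary HMMs is two. Of the conditioning and mixing factors in (1), one need keep only $\sigma_M(\mathbf B)^{-2}$, and its exponent then cannot be lowered.

**Existing gaps:** We have not optimized the polynomial in (3), and the improvement concerns ill-conditioned models. The hard chains are nonreversible, and their mixing time grows with $k$ even though $\lambda_2\le1/2$. Whether pre-trained LLMs attain the optimal exponent is an open empirical question.

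---

# Appendices

- Appendix A: Additional Background on HMMs
- Appendix B: Details of the Lower Bound
- Appendix C: Least-Squares Learning for the Prediction Task
- Appendix D: Details of the Confidence Bound

## A Additional Background on HMMs

**Notations:** Write $P_\nu$ for the observation law when $X_1\sim\nu$, and $P_x$ when $X_1=x$. With $\mathbf A_o=\mathbf A^\top\operatorname{diag}(\mathbf B_{\cdot,o})$, we have $P_\nu(o_{1:s})=\mathbf 1^\top\mathbf A_{o_s}\cdots\mathbf A_{o_1}\nu$. Total variation satisfies $H^2\le\mathrm{TV}\le\sqrt2H$.

For a vector $x$, let $\operatorname{nor}(x)=x_+/\|x_+\|_1$, or the uniform distribution if $x_+=0$. For nonzero $y\ge0$,

$$
\|y\|_1\,\mathrm{TV}(\operatorname{nor}(x),\operatorname{nor}(y))\le\|x-y\|_1. \tag{4}
$$

Indeed, replacing $x$ by $x_+$ does not increase its distance to $y$. Changing its mass to $\|y\|_1$ then moves it by at most that distance.

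**Lemma 5.** *For a stationary HMM, $\gamma_2^2\ge\max\{\sigma_M(\mathbf B)^2/M,\ \sigma_M(\boldsymbol\Sigma_2)\}$.*

*Proof.* The two marginals of $\mathbf F_2v$ are $\mathbf B^\top v$ and $\mathbf B^\top\mathbf A^\top v$. Each therefore has Euclidean norm at most $\|\mathbf F_2v\|_1$. The first bound follows from $\|\mathbf B^\top v\|_2\ge\sigma_M(\mathbf B)\|v\|_1/\sqrt M$.

For the second, assume $\sigma_M(\boldsymbol\Sigma_2)>0$. Then $\boldsymbol\Sigma_2=(\mathbf B^\top\mathbf A^\top)(\operatorname{diag}(\boldsymbol\mu)\mathbf B)$ is a full-rank factorization, which gives

$$
\mathbf B\boldsymbol\Sigma_2^\dagger\mathbf B^\top\mathbf A^\top=\operatorname{diag}(\boldsymbol\mu)^{-1}.
$$

By Cauchy–Schwarz,

$$
\|v\|_1^2\le\sum_x\frac{v_x^2}{\mu_x}
=(\mathbf B^\top v)^\top\boldsymbol\Sigma_2^\dagger(\mathbf B^\top\mathbf A^\top v)
\le\frac{\|\mathbf F_2v\|_1^2}{\sigma_M(\boldsymbol\Sigma_2)}.\qquad∎
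$$

## B Details of the Lower Bound

### B.1 Construction

Fix $q\ge2$, $1\le r\le k$, $\theta\in[0,1/2]$, and tables $g_1,\dots,g_k:[q]\to\mathbb F_2^r$. Put $n=k+r+2$.

A state is a triple $(i,x,y)$, with *clock* $i\in\{0,\dots,n-1\}$, *value* $x$ and *register* $y\in\mathbb F_2^r$. A **restart** moves to clock $0$. An **advance** moves from clock $i$ to clock $\min(i+1,n-1)$. The new value and register are generated from the old ones as follows, with fresh independent randomness.

| New clock | New value $x'$ | New register $y'$ |
|---|---|---|
| $0$ (offset) | Uniform in $\mathbb F_2^r$ | Uniform |
| $1$ (letter) | Uniform in $[q]$ | $x+g_1(x')$ |
| $i'\in\{2,\dots,k\}$ (letter) | Uniform in $[q]$ | $y+g_{i'}(x')$ |
| $k+j$, $j\in[r]$ (label) | $y_j$, flipped with probability $0.1$ | $y$ |
| $n-1$ (idle) | A fixed symbol | Uniform |

There are $M=2^r(2^r+kq+2r+1)$ states, so $M\ge\max(14,n)$. A *run* is a stretch that begins with a restart and contains no other restart.

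Let $\mathbf K$ restart with probability $1/n$ and advance otherwise. After $n-1$ moves, either a restart has occurred or the chain is idle with a fresh register. Hence $\mathbf K^{n-1}=\boldsymbol\Pi:=\mathbf 1\boldsymbol\mu^\top$, where $\boldsymbol\mu$ is stationary for $\mathbf K$. Define

$$
\mathbf A=(1-\theta^2)\frac{\mathbf I+\mathbf K}2+\theta^2\boldsymbol\Pi .
$$

Its stationary distribution is $\boldsymbol\mu$ for every $\theta$.

The symbols are the same triples as the states. With probability $\theta^2$, state $(i,x,y)$ emits a uniform symbol. Otherwise it emits $(i,x,\tilde y)$, where $\tilde y$ is a copy of $y$ with probability $\theta$ and is freshly uniform with probability $1-\theta$. Write $P^\theta$ for the stationary observation law.

**Lemma 6.** *For $\theta>0$, this HMM is regular, with $\sigma_M(\mathbf B)\ge\theta/2$ and $\sigma_M(\boldsymbol\Sigma_2)\ge\theta^2/M^6$. On sequences of length $t$, $\mathrm{TV}(P^\theta,P^0)\le\theta\sqrt{tM}$.*

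*Proof.*

• **Stationary distribution:** Clock $i<n-1$ has probability $n^{-1}(1-1/n)^i$, and the idle clock has probability $(1-1/n)^{n-1}$. Each is at least $1/(en)$. Given a non-label clock, $(x,y)$ is uniform. Given a label clock, each pair has at least one fifth of its uniform probability. Thus $\min_x\mu_x\ge1/(14M^2)$, and $\mathbf A$ is positive.

• **Transitions:** Let $\mathbf Q=\mathbf K-\boldsymbol\Pi$. Then $\mathbf Q\boldsymbol\Pi=\boldsymbol\Pi\mathbf Q=0$ and $\mathbf Q^j=\mathbf K^j-\boldsymbol\Pi$ for $j\ge1$. In particular, $\mathbf Q^{n-1}=0$. We have

$$
\mathbf A=\boldsymbol\Pi+\frac{1-\theta^2}2(\mathbf I-\boldsymbol\Pi+\mathbf Q),\qquad
\mathbf A^{-1}=\boldsymbol\Pi+\frac2{1-\theta^2}\Big(\mathbf I-\boldsymbol\Pi+\sum_{j=1}^{n-2}(-\mathbf Q)^j\Big).
$$

So $\lambda_2=(1-\theta^2)/2$. The matrices $\mathbf I-\boldsymbol\Pi$ and $\mathbf Q^j$ have absolute row sums at most $2$. Those of $\mathbf A^{-1}$ are therefore at most $6n$, and $\sigma_M(\mathbf A)\ge1/(6M^{3/2})$.

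• **Emissions:** The matrix $\mathbf B$ is positive. It equals $(1-\theta^2)\theta\mathbf I$ plus a nonnegative combination of two orthogonal projections, so $\sigma_M(\mathbf B)\ge\theta/2$. Multiplying the bounds gives

$$
\sigma_M(\boldsymbol\Sigma_2)\ge\frac{\theta^2}{336M^{7/2}}\ge\frac{\theta^2}{M^6}.
$$

• **Distance to $P^0$:** Suppressing the two kinds of probability-$\theta^2$ events changes the law by at most $2t\theta^2$. The hidden path then has its $\theta=0$ law. Given that path, the hints are independent, each with $\chi^2$-divergence $\theta^2(2^r-1)$ from uniform. Their total KL divergence is at most $tM\theta^2$. Pinsker's inequality gives

$$
\mathrm{TV}(P^\theta,P^0)\le2t\theta^2+\theta\sqrt{tM/2}.
$$

Since $M\ge14$, this is at most $\theta\sqrt{tM}$ when $tM\theta^2\le1$. Otherwise the claim is trivial. ∎

### B.2 Proof of Theorem 1

Suppose that such a predictor exists. For LPN, take $q=2$, $r=1$ and $k\to\infty$. For sparse LPN, take any fixed $k$, with $r=k$ and $q\to\infty$.

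• **Choice of parameters:** Fix an integer $c'$ with $c'(2-a-2b)\ge2c+14$, and set

$$
\theta=M^{-c'},\qquad t=M^{2c'-7}.
$$

By Lemma 6, the right side of (2) is at most $M^{2c+7}\theta^{-(a+2b)}\le t$. On sequences of length $t+1$, the distance $\Delta=\mathrm{TV}(P^\theta,P^0)$ is at most $\sqrt2M^{-3}$.

• **Removing the hints:** Under $P^\theta$, with probability at least $1-\delta$, the output is within $\sqrt{2\epsilon}<0.05$ in total variation of $P^\theta(\cdot\mid O_{1:t})$. Under $P^0$, the same event has probability at least $1-\delta-\Delta$. By (4),

$$
\mathbb E_{P^0}\,\mathrm{TV}\big(P^\theta(\cdot\mid O_{1:t}),P^0(\cdot\mid O_{1:t})\big)\le2\Delta.
$$

Markov's inequality now shows that, for every choice of tables and for contexts drawn from $P^0$,

$$
\mathbb P\Big(\mathrm{TV}\big(\hat P,P^0(\cdot\mid O_{1:t})\big)>0.1\Big)\le\delta+41\Delta. \tag{5}
$$

• **Reading off a parity:** When $\theta=0$, each move is a stay, a restart or an advance. Let $E$ be the event that a restart occurs at one of the times $2,\dots,t$, and that the clock at time $t$ is $k+j-1$ for some $j\in[r]$. Since $t\ge M^7$,

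$$
\mathbb P(E)\ge\frac r{en}-\Big(1-\frac1{2n}\Big)^{t-1}\ge\frac r{3n}.
$$

On $E$, the context shows the offset $x_0$ and the letters $x_1,\dots,x_k$ of the current run. The register is then $y=x_0+\sum_i g_i(x_i)$. Under $P^0(\cdot\mid O_{1:t})$, the event "clock $k+j$, value $y_j$" is more probable than "clock $k+j$, value $1+y_j$" by $0.4(1-1/n)\ge0.3$.

Thus any $\hat P$ within $0.1$ of this distribution identifies $y_j$. Subtracting the offset gives coordinate $j$ of $\sum_i g_i(x_i)$.

• **Simulating the context:** We are given examples and a challenge $x^*$ for $\mathrm{XOR}(k,q)$. First sample only the move types. To obtain a stationary start, generate $X_1$ by a restart followed by $n-1$ moves of $\mathbf K$. The event $E$ and the index $j$ depend only on the move types, so we can resample until $E$ holds.

Use the unknown tables as coordinate $j$ of the HMM's tables, and draw the other coordinates uniformly. Give each run a uniform offset. In each run but the last, take the letters from a fresh example. Its $j$-th label is the example's label plus bit $j$ of the offset. Generate the other labels from the known coordinates.

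In the last run, use the letters of $x^*$. Its $j$-th label is not needed. A stay repeats the clock and value, and every hint is freshly uniform. The result has exactly the law $P^0$ conditioned on $E$, with uniformly random tables.

• **Finalizing the proof:** Run the predictor on this context and read off $g(x^*)$. By (5), the error probability is at most

$$
\frac{3n}r(\delta+41\Delta)\le0.03+o(1)
$$

in both parameter regimes. Limiting the resampling to $M^2$ attempts, and implementing it with fair coins, adds $o(1)$.

The reduction takes time $\mathrm{poly}(M)$ and uses at most $t+n$ examples. In the first regime $M=O(k)$, contradicting LPN. In the second, $M\le q^2$ for large $q$, so at most $q^{4c'}$ examples are used. Since $c'$ does not depend on $k$, this contradicts sparse LPN. ∎

## C Least-Squares Learning for the Prediction Task

We first learn $P_\nu$ on $\mathcal O^T$ from approximate expectations, for an arbitrary initial distribution $\nu$. We then obtain those expectations from one trajectory.

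### C.1 Preliminaries

Put $d=L^{m+1}$ and $\gamma=\gamma_m$. For a word $w=o_1\cdots o_s$, let $w_j$ be its prefix of length $j$, and define

$$
u(w)=\mathbf A_{o_s}\cdots\mathbf A_{o_1}\nu,\qquad
p(w)=\mathbf F_{m+1}u(w)=\big(P_\nu(wf)\big)_{f\in\mathcal O^{m+1}} .
$$

Define two known maps from $\mathbb R^d$ to $\mathbb R^{L^m}$ by

$$
(\mathbf Dz)_f=\sum_o z_{fo},\qquad(\mathbf S_oz)_f=z_{of}.
$$

Both are $\ell_1$ contractions. They satisfy $\mathbf D\mathbf F_{m+1}=\mathbf F_m$ and $\mathbf S_o\mathbf F_{m+1}=\mathbf F_m\mathbf A_o$. Consequently,

$$
\mathbf Dp(wo)=\mathbf S_op(w). \tag{6}
$$

The algorithm has integer parameters $T\ge1$, $J\ge L$ and $1/\tau\ge1$. To *round* a distribution $\pi$ on $\mathcal O$, replace $\pi_o$ by $(1+\lfloor(J-L)\pi_o\rfloor)/J$ and give the remaining mass to the first symbol. The result is positive and within $L/J$ of $\pi$ in total variation.

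**Algorithm 1.** Build a law $R$ on $\mathcal O^T$ in stages $s=0,\dots,T-1$. At the start of stage $s$, it is defined on words of length $s$.

1. Create new $d\times d$ matrices $\mathbf C_0=\dots=\mathbf C_s=\tau\mathbf I$.

2. For $w\in\mathcal O^s$, define $\alpha(w)=(\alpha_0,\dots,\alpha_s)\in(\mathbb R^d)^{s+1}$ as the solution of least Euclidean norm to
$$
\mathbf 1^\top\mathbf C_0\alpha_0=1,\qquad
R(o_j\mid w_{j-1})\,\mathbf D\mathbf C_j\alpha_j=\mathbf S_{o_j}\mathbf C_{j-1}\alpha_{j-1}\quad(1\le j\le s). \tag{7}
$$
Put $\bar\alpha(w)=\alpha(w)/\|\alpha(w)\|_\infty$. These vectors are computed only for words at which they are needed.

3. For each $j\le s$, consider drawing $O\sim P_\nu$ and extending $O_{1:j}$ to a word $\tilde w\in\mathcal O^s$ using $R$ and independent randomness. Define
$$
[\mathbf G_j]_{f,i}=\mathbb E\big[\mathbf 1\{O_{j+1:j+m+1}=f\}\,[\bar\alpha_j(\tilde w)]_i\big].
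$$
Obtain an estimate $\hat{\mathbf G}_j$.

4. Suppose that, for some $j$ and $i$, a column $g$ of $\hat{\mathbf G}_j$ or of $\tau\mathbf I$ satisfies $|[\mathbf C_j^{-1}g]_i|>2$. Replace column $i$ of $\mathbf C_j$ by $g$, and return to step 2.

5. If there is no such column, store the matrices. Define $R(\cdot\mid w)$ by rounding $\operatorname{nor}\big((\mathbf 1^\top\mathbf S_o\mathbf C_s\alpha_s(w))_{o\in\mathcal O}\big)$.

Step 4 preserves invertibility. System (7) is feasible, because by (6) it is solved by

$$
\alpha_j^*(w)=\mathbf C_j^{-1}p(w_j)/R(w_j).
$$

Its first equation ensures that $\alpha(w)\ne0$.

### C.2 Error Analysis

**Lemma 7.** *Suppose that every estimate in step 3 has entrywise error at most $\tau/d$. Then Algorithm 1 makes at most $T^2d\log_2(2/\tau)$ replacements, and on $\mathcal O^T$,*

$$
\mathrm{TV}(R,P_\nu)\le8T^2d\sqrt{LM\tau/\gamma}+TL/J .
$$

*Proof.* Fix a stage $s$.

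• **Termination:** By definition,

$$
\mathbf G_j=\sum_{w\in\mathcal O^s}\frac{R(w)}{R(w_j)}\,p(w_j)\,\bar\alpha_j(w)^\top. \tag{8}
$$

Its columns have $\ell_1$ norm at most one and lie in $\mathcal W_j=\operatorname{span}\{p(h):h\in\mathcal O^j\}$. Every column of $\mathbf C_j$ is therefore always within $\ell_1$ distance $\tau$ of $\mathcal W_j$, and has $\ell_1$ norm at most two.

The quantity $|\det\mathbf C_j|$ starts at $\tau^d$ and never exceeds $2^d$. By Cramer's rule, each replacement in $\mathbf C_j$ more than doubles it. There are at most $T^2$ matrices over all stages, which proves the first claim.

• **The solutions are small on average:** At termination, the entries of $\mathbf C_j^{-1}\hat{\mathbf G}_j$ and $\tau\mathbf C_j^{-1}$ have absolute value at most two. Each column of $\mathbf G_j-\hat{\mathbf G}_j$ has $\ell_1$ norm at most $\tau$. So the entries of $\mathbf C_j^{-1}\mathbf G_j$ have absolute value at most four.

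The least-norm point of an affine space is orthogonal to its directions, so $\langle\alpha,\alpha^*\rangle=\|\alpha\|_2^2$. Together with (8), this yields

$$
\mathbb E_{w\sim R}\frac{\|\alpha(w)\|_2^2}{\|\alpha(w)\|_\infty}
=\mathbb E_{w\sim R}\langle\bar\alpha(w),\alpha^*(w)\rangle
=\sum_{j=0}^s\operatorname{tr}(\mathbf C_j^{-1}\mathbf G_j). \tag{9}
$$

It follows that $\mathbb E_R\|\alpha\|_2\le4Td$. For $\Lambda>0$, call $w$ *good* if $\|\alpha(w)\|_2\le\Lambda$. The other words have $R$-probability at most $4Td/\Lambda$.

• **Small solutions nearly follow the true dynamics:** Fix a good $w$. Put $z_j=R(w_j)\mathbf C_j\alpha_j(w)$ and $\eta=2\tau d\Lambda$. By (7), $\mathbf Dz_j=\mathbf S_{o_j}z_{j-1}$.

The vector $z_j$ is within $\eta R(w_j)/2$ of $\mathcal W_j$, which lies in the range of $\mathbf F_{m+1}$. The space $\mathcal W_0$ is spanned by the probability vector $\mathbf F_{m+1}\nu$. Since $\mathbf 1^\top z_0=1$, it follows that $\|z_0-\mathbf F_{m+1}\nu\|_1\le\eta$. We may thus write

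$$
z_j=\mathbf F_{m+1}v_j+e_j,\qquad v_0=\nu,\qquad\|e_j\|_1\le\eta R(w_j).
$$

Let $\xi_j=v_j-\mathbf A_{o_j}v_{j-1}$. Then $\mathbf F_m\xi_j=\mathbf S_{o_j}e_{j-1}-\mathbf De_j$, so

$$
\|\xi_j\|_1\le2\eta R(w_{j-1})/\gamma. \tag{10}
$$

This is the only place where an error is amplified by $1/\gamma$.

• **Summing the errors:** Unrolling the recursion gives

$$
v_s-u(w)=\sum_{j=1}^s\mathbf A_{o_s}\cdots\mathbf A_{o_{j+1}}\xi_j .
$$

Column $x$ of the matrix product is nonnegative and sums to $P_x(o_{j+1:s})$. Although $\xi_j$ can depend on the whole word, its bound (10) depends only on a prefix. Therefore

$$
\begin{aligned}
\sum_{w\text{ good}}\|z_s-p(w)\|_1
&\le\eta+\frac{2\eta}\gamma\sum_{j=1}^s\sum_{w\in\mathcal O^s}R(w_{j-1})\sum_{x=1}^MP_x(o_{j+1:s})\\
&=\eta+\frac{2\eta sLM}\gamma\ \le\ \frac{4TLMd\Lambda\tau}\gamma .
\end{aligned}\tag{11}
$$

• **Combining the stages:** Let $\Delta_s$ be the total variation distance between $R$ and $P_\nu$ on $\mathcal O^s$. Coupling first the prefixes and then the next symbols gives

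$$
\Delta_{s+1}\le\Delta_s+\sum_w\min\{R(w),P_\nu(w)\}\,\mathrm{TV}\big(R(\cdot\mid w),P_\nu(\cdot\mid w)\big).
$$

Before rounding, $R(\cdot\mid w)$ is $\operatorname{nor}$ applied to the first-symbol marginal of $z_s$. The same operation on $p(w)$ gives $P_\nu(\cdot\mid w)$. Applying (4) and (11) to the good words, we obtain

$$
\Delta_{s+1}-\Delta_s\le\frac{4Td}\Lambda+\frac{4TLMd\Lambda\tau}\gamma+\frac LJ .
$$

Take $\Lambda=\sqrt{\gamma/(LM\tau)}$ and sum over $s$. ∎

### C.3 Proof of Theorem 2

We use two standard results.

**(F1)** [16, Theorem 2.3]. Suppose that a class of sets has $k$ real parameters, and that membership is decided by at most $q$ arithmetic operations and comparisons. Then its VC dimension is $O(kq)$.

**(F2)** [17, Theorems 2.6.7 and 2.14.1]. Let $\Phi$ be a countable class of $[-1,1]$-valued functions whose subgraphs have VC dimension at most $V$, where $V\ge1$. For i.i.d. variables $Y_i$ and a universal constant $c_0$,

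$$
\mathbb E\sup_{\phi\in\Phi}\Big|\sum_{i\le N}\big(\phi(Y_i)-\mathbb E\phi\big)\Big|\le c_0\sqrt{VN}.
$$

• **The predictor:** Set

$$
\beta=\frac{\epsilon\delta}5,\quad\rho=\frac\beta{2M},\quad\zeta=\frac{\beta\rho}2,\quad
T=\Big\lceil\frac{\ln(1/\rho)}{\beta^2}\Big\rceil,\quad
J=\Big\lceil\frac{2TL}\zeta\Big\rceil,\quad
N=\Big\lfloor\frac{t-T}{T+m}\Big\rfloor .
$$

Draw $U$ uniformly from $\{0,\dots,T-1\}$, and let $W=O_{t-U+1:t}$. Let $Y_1,\dots,Y_N$ be the consecutive blocks of length $T+m$ immediately before $W$. Attach to each block an independent uniform seed $\omega_i\in[J]^T$. The conditional probabilities of $R$ are multiples of $1/J$, so a seed suffices to generate an extension in step 3.

Run Algorithm 1 with the value of $\tau$ given below. Estimate each expectation by its average over the pairs $(Y_i,\omega_i)$, rounded to the nearest multiple of $\tau/(2d)$. The same pairs are used in every round. Output $R(\cdot\mid W)$.

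For the analysis, let $Z_i$ be the hidden state at the start of $Y_i$. Let $\nu$ be the empirical distribution of $Z_1,\dots,Z_N$, and put $Z=Z_{N+1}=X_{t-U+1}$.

• **Estimation without mixing:** Each requested statistic $\phi(Y,\omega)$ is specified by the indices $s,j,f,i$ and by at most $T^2d^2$ matrix entries from the current and earlier stages. Let $\Phi$ contain these functions for all choices of invertible rational matrices.

Evaluating $\phi$ requires at most $T$ least-norm solutions, together with normalization, rounding and sampling from the seed. Using Gaussian elimination, and rounding by comparisons, this takes $\mathrm{poly}(T,d,J)$ arithmetic operations and comparisons. By (F1), the subgraph dimension is at most some $V=\mathrm{poly}(T,d,J)$. This bound does not depend on $\tau$ or $\gamma$.

Condition on $U$. We can generate the training data as follows. For each state $x$, prepare an i.i.d. list of triples, each consisting of a block started at $x$, the next block's starting state, and a seed. Whenever a block starts at $x$, use the next entry of that list. Let

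$$
D_{x,l}=\sup_{\phi\in\Phi}\Big|\sum_{i\le l}\big(\phi(\text{entry }i\text{ of list }x)-\mathbb E_{P_x}\phi\big)\Big| .
$$

Exactly $N\nu_x$ entries of list $x$ are used, so

$$
\sup_{\phi\in\Phi}\Big|\frac1N\sum_i\phi(Y_i,\omega_i)-\mathbb E_{P_\nu}\phi\Big|\le\frac1N\sum_x\max_{l\le N}D_{x,l}.
$$

For each $x$, the sequence $D_{x,l}$ is a nonnegative submartingale in $l$. By Doob's inequality, (F2) and a union bound, the right side exceeds $\tau/(2d)$ with probability at most $2c_0dM^2\sqrt{V/N}/\tau$. We choose

$$
\frac1\tau=\Big\lfloor\frac{\beta\sqrt{N/V}}{2c_0dM^2}\Big\rfloor .
$$

If $t$ is too small for this to be a positive integer, the predictor outputs the uniform distribution.

For a sufficiently large constant $c$, the hypothesis $t\ge(ML/\epsilon\delta)^c\gamma^{-2}$ ensures that

$$
N\ge1/\rho,\qquad\tau\le\frac{\gamma\zeta^2}{256\,T^4d^2LM}.
$$

With probability at least $1-\beta$, all estimates meet the hypothesis of Lemma 7. In that case $\mathrm{TV}(R,P_\nu)\le\zeta$.

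• **The last starting state has usually been seen:** Extend $(Z_i)$ to a two-sided stationary sequence. Call $i$ *rare* if $Z_i$ occurs fewer than $\rho N$ times among its $N$ predecessors. Among the indices $1,\dots,N$, only the first $\lceil\rho N\rceil$ occurrences of each state can be rare. By stationarity,

$$
\mathbb P(\nu_Z<\rho)\le M\lceil\rho N\rceil/N\le\beta .
$$

Let $\mathcal E$ be the event that $\nu_Z\ge\rho$ and $\mathrm{TV}(R,P_\nu)\le\zeta$. Then $\mathbb P(\mathcal E^c)\le2\beta$.

• **From the full context to the window:** Given $U$, $Z$ and $O_{1:t}$, the next symbol has law $P_Z(\cdot\mid W)$. Since conditioning reduces entropy,

$$
I(Z;O_{t+1}\mid O_{1:t},U)\le I(Z;O_{t+1}\mid W,U)
=\frac1T\sum_{s<T}I(X_1;O_{s+1}\mid O_{1:s})\le\frac{\ln M}T .
$$

Pinsker's and Jensen's inequalities give

$$
\mathbb E\,\mathrm{TV}\big(\mathbb P(\cdot\mid O_{1:t}),P_Z(\cdot\mid W)\big)\le\beta. \tag{12}
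$$

• **From the window to the learned law:** Condition on the blocks, their seeds and $Z_1,\dots,Z_{N+1}$, and suppose that $\mathcal E$ holds. By stationarity, $U$ is still uniform. Given $U$, the word $W$ has law $P_Z$.

Since $P_Z\le P_\nu/\rho$, the KL divergence of $P_Z$ from $P_\nu$ on $\mathcal O^T$ is at most $\ln(1/\rho)$. The chain rule and Pinsker's inequality give

$$
\mathbb E\,\mathrm{TV}\big(P_Z(\cdot\mid W),P_\nu(\cdot\mid W)\big)\le\sqrt{\frac{\ln(1/\rho)}{2T}}\le\beta. \tag{13}
$$

The same domination and (4) give

$$
\mathbb E\,\mathrm{TV}\big(P_\nu(\cdot\mid W),R(\cdot\mid W)\big)\le2\zeta/\rho=\beta. \tag{14}
$$

• **Finalizing the proof:** Adding (12), (13), (14) and $\mathbb P(\mathcal E^c)$ bounds the expected total variation error by $5\beta=\epsilon\delta$. Markov's inequality and $H^2\le\mathrm{TV}$ prove $(\epsilon,\delta)$-accuracy. Lemma 5 gives (3).

The empirical columns have $\ell_1$ norm at most two on every input, so the bound on the number of replacements always holds. Matrix entries are bounded multiples of $\tau/(2d)$, and conditional probabilities are multiples of $1/J$. Each linear system therefore has polynomial bit size, and the predictor is efficient. ∎

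## D Details of the Confidence Bound

*Proof of Proposition 4.* Let the hidden state switch with probability $1/4$, so that $\boldsymbol\mu$ is uniform and $\lambda_2=1/2$. State $x\in\{1,2\}$ emits the symbol $3$ with probability $q_x$. Otherwise it emits $x$ with probability $3/4$, and $3-x$ with probability $1/4$. Put $q=1/(100t)$. The two models have $(q_1,q_2)=(q,q/100)$ and $(q/100,q)$.

The first two columns of $\mathbf B$ show that $\sigma_2(\mathbf B)\ge0.495$. Hence $\sigma_2(\boldsymbol\Sigma_2)\ge0.495^2/4>0.06$.

Before each observation, both states have conditional probability at least $1/4$. After the symbol $3$, the state with the larger $q_x$ therefore has posterior probability at least $100/103$. The probability that the next symbol is $1$ is then above $0.6$ in the first model and below $0.4$ in the second. Since $2\sqrt{2\cdot10^{-3}}<0.2$, no output has squared Hellinger error at most $10^{-3}$ for both.

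Let $Q$ be the observation law when $q_1=q_2=0$. For $w\in\{1,2\}^{t-1}$, both models give the context $w3$ probability at least

$$
(1-q)^{t-1}\frac q{100}\,Q(w)\ge\frac{0.99\cdot10^{-4}}t\,Q(w).
$$

Summing over $w$, the two failure probabilities add up to at least $0.99\cdot10^{-4}/t$. One of them exceeds $10^{-5}/t$. ∎
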